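# Global convergence of infinitesimally rigid formations with distinct gains by a prerecorded signal at one orientation agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard distance-based gradient controller, supplemented by an orientation term, in general stabilizes an infinitesimally rigid formation only locally. We show that if edges sharing an agent have different gains, one orientation agent can remove this restriction by adding a prerecorded signal of finite duration to its own velocity. The formation then converges exponentially to the target shape, orientation and handedness from every initial condition, in any dimension. The other agents keep their control laws, and no communication is used.

The result follows from a necessary and sufficient condition for one open-loop signal to steer a compact family of networks approximately to prescribed configurations of distinct points, from all initial states and under perturbations of linear growth. The only obstructions are almost equitable partitions and relabelings of the agents. When the gains are the inverse squares of the desired distances, one recording serves any given compact family of nondegenerate globally rigid targets, even on different graphs. The signals are designed offline and may be very large, and collisions are not excluded.

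*Keywords:* Formation control; formation orientation; global convergence; ensemble controllability; rigidity theory.

## 1. Introduction

### 1.1 Background and motivation

The gradient controller of Krick et al. (2009) stabilizes a rigid shape while each agent works in its own coordinate frame. Sun et al. (2017) showed how to prescribe the orientation as well. A few *orientation agents* know the global frame and regulate the relative positions along some edges between them. Two such agents in the plane, or three in space, give local exponential convergence to any infinitesimally rigid target.

The restriction to local convergence is real. The closed loop has undesired equilibria. A mirror image of the target, or a copy with one part flipped, can satisfy every constraint and be exponentially stable. Sun et al. suggest that more orientation edges might enlarge the region of attraction. On some graphs, however, global convergence by this route requires every agent to be an orientation agent (Section 3.2).

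This paper asks whether the few agents that know the global frame can make the whole formation converge globally, while the others keep the standard law. Under an explicit condition on the gains, a single agent can do so, without any knowledge of the initial state.

### 1.2 Related work

Global and almost global convergence results have been obtained by restricting the graph or by redesigning the agents' laws. Chen et al. (2017a) treat planar triangulated graphs, where the limit is determined only up to flips. Mirzaeedodangeh et al. (2024) treat acyclic triangulated graphs in space. In the plane, Tian and Wang (2013) add adaptive perturbations to the laws, and Zhao et al. (2026) obtain almost global shape convergence on any connected graph using internal states and communication. Closest in aim is Chen et al. (2017b), where a clique of $d+1$ agents in $\mathbb R^d$ steers the position and orientation of a formation that already has the right shape.

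The contributions of this paper are as follows.

First, we characterize when one signal at a given set of agents steers every network of a compact family, from every initial state and under perturbations of linear growth, arbitrarily close to its own target of distinct points (Theorem 1). For one network the condition is the absence of a nontrivial almost equitable partition. For linear consensus networks this condition is necessary for controllability but not sufficient (Rahmani et al., 2009; Aguilar and Gharesifard, 2017).

Second, we obtain convergence from every initial condition to any infinitesimally rigid target with distinct points, using one signalling agent, provided adjacent edges have different gains (Theorem 2). Global rigidity is not needed. The unit gains of Sun et al. are covered whenever the partition condition holds, for example on triangulated convex polyhedra when the three agents of a face all signal.

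Third, with gains $d_{ij}^{-2}$, one recording serves a whole compact family of nondegenerate globally rigid targets (Theorem 3). The agent playing it needs only its own desired edge vectors, and need not know which member of the family it belongs to.

Several tools are borrowed.

- Generating directions of motion from an odd leading nonlinearity is due to Jurdjevic and Kupka (1985). We use the scaling form of that argument, as in Glatt-Holtz et al. (2018).
- Cuneo and Eckmann (2014) propagate a bracket condition through networks of particles with inequivalent polynomial interactions. Lemma 3 is a related argument that yields an exact criterion for the present system.
- Merging trajectories by moving them into a region of strong monotonicity is a mechanism of synchronization by noise (Flandoli et al., 2017).
- Approximation arguments for ensembles appear in Agrachev et al. (2016) and, for formations whose edge weights are the controls, in Chen (2019). Lemma 5 uses the idea of the noncommutative Stone–Weierstrass theorem (Kaplansky, 1951).

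### 1.3 Paper structure and notations

Section 2 gives the background and the problem. Section 3 constructs the signal and proves the main results. Section 4 contains examples and Section 5 concludes. Four lemmas are proved in the Appendix.

*Notations.* There are $n\ge d+1$ agents in $\mathbb R^d$, $d\ge2$, indexed by $\mathcal V=\{1,\dots,n\}$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The indicator vector of $C\subset\mathcal V$ is $\mathbf 1_C$, and $\mathbf 1=\mathbf 1_{\mathcal V}$. We put
$$
Y=\mathbf 1^\perp,\qquad X=Y\otimes\mathbb R^d,\qquad b_i=e_i-\tfrac1n\mathbf 1,\qquad h_{ij}=b_i-b_j .
$$
Thus $X$ is the space of configurations with centroid zero. For a configuration or a vector $x$ we write $x_{ij}=x_i-x_j$. Norms are Euclidean, and spaces $C(\mathcal K,\cdot)$ of continuous functions carry the uniform norm.

## 2. Preliminaries and problem setup

### 2.1 Preliminaries on graph theory

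A *gain matrix* is a symmetric nonnegative matrix $k=(k_{ij})$ with zero diagonal whose graph $\mathcal G=(\mathcal V,\mathcal E)$, with edges $\{i,j\}$ where $k_{ij}>0$, is connected. We fix a nonempty set $\mathcal L\subset\mathcal V$ of *drivers*, the agents that will apply a signal.

**Definition 1.** A partition of $\mathcal V$ is *almost equitable* for $k$ if, for any two different cells $C$ and $C'$, the sum $\sum_{j\in C'}k_{ij}$ is the same for all $i\in C$. We say that $\mathcal L$ *resolves* $k$ if the only almost equitable partition in which each driver forms its own cell is the partition into singletons.

The condition is easy to test. Start with the drivers as singletons and all other agents in one cell. Repeatedly split a cell according to the total gain of its members to another cell. Every almost equitable partition with singleton drivers refines each partition so produced. Hence $\mathcal L$ resolves $k$ exactly when the process ends in singletons.

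**Lemma 1.** *The set $\mathcal L$ resolves $k$ in each of the following cases.*

*(a) Edges sharing a vertex have different gains.*

*(b) The graph is planar and 3-connected, all edges have gain one, and $\mathcal L$ is the vertex set of a triangular face.*

The proof is in the Appendix.

A *relabeling* is a permutation $\pi$ of $\mathcal V$ that fixes every driver. It acts by $(\pi k)_{\pi(i)\pi(j)}=k_{ij}$ and $(\pi x)_{\pi(i)}=x_i$. We call $k$ and $\pi k$ *equivalent*. A function $w$ from a set $\mathcal K$ of gain matrices to $Y$ or $X$ is *compatible* if
$$
w(\pi k)=\pi w(k)\quad\text{whenever } k,\ \pi k\in\mathcal K .
$$

### 2.2 Rigidity theory

A framework $(\mathcal G,p^*)$ is *infinitesimally rigid* if every $\xi$ with $\langle p^*_{ij},\xi_{ij}\rangle=0$ on all edges has the form $\xi_i=\Omega p_i^*+c$ with $\Omega$ skew-symmetric. It is *globally rigid* if every configuration with the same edge lengths is congruent to $p^*$.

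A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A graph is *generically globally rigid* if all its generic frameworks are globally rigid. These frameworks are then also infinitesimally rigid (Asimow and Roth, 1979).

### 2.3 Gradient-based formation controller and problem formulation

Let $p^*$ be the target and $d_{ij}=\|p^*_{ij}\|$. Let $\mathcal E_o\subset\mathcal E$ be the set of orientation edges, whose endpoints are the orientation agents. Write $\mathcal N_i^o$ for the neighbors of $i$ along these edges.

**Assumption 1.** The points $p_i^*$ are distinct, $(\mathcal G,p^*)$ is infinitesimally rigid, and the vectors $p^*_{ij}$, $\{i,j\}\in\mathcal E_o$, span a space of dimension at least $d-1$.

We study the system
$$
\dot p_i=\sum_j k_{ij}\big(\|p_{ji}\|^2-d_{ij}^2\big)p_{ji}+\sum_{j\in\mathcal N_i^o}\big(p_{ji}-p^*_{ji}\big)+v_i(t),
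\tag{1}
$$
where $v_i\equiv0$ for $i\notin\mathcal L$. With unit gains and $v=0$ this is the controller of Sun et al. (2017).

A *signal* is a piecewise constant function $v=(v_\ell)_{\ell\in\mathcal L}$ on a bounded interval, with finitely many pieces, extended by zero afterwards. The drivers are chosen among the orientation agents, so no further agent needs the global frame. If there are several drivers, they start at the same instant. For a driver, adding $v_\ell$ amounts to varying its own copy of one orientation reference.

Let $x,x^*\in X$ be $p$ and $p^*$ with their centroids subtracted. The problem is to find one signal such that $x(t)\to x^*$ for all $p(0)$. We will use the local result of Sun et al. in the following form.

**Lemma 2.** *Under Assumption 1 there are $r,\gamma>0$ such that, for $v=0$ and $\|x(0)-x^*\|\le r$,*
$$
\|x(t)-x^*\|\le e^{-\gamma t}\|x(0)-x^*\| .
$$
*For fixed $\mathcal E$ and $\mathcal E_o$, the constants can be chosen uniformly on compact sets of pairs $(k,p^*)$ satisfying Assumption 1.*

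**Proof.** The unforced system is the gradient flow on $X$ of
$$
V=\tfrac14\sum_{\mathcal E}k_{ij}(\|x_{ij}\|^2-d_{ij}^2)^2+\tfrac12\sum_{\mathcal E_o}\|x_{ij}-x^*_{ij}\|^2 .
$$
Its Hessian at $x^*$ is the form $2\sum_{\mathcal E}k_{ij}\langle x^*_{ij},\xi_{ij}\rangle^2+\sum_{\mathcal E_o}\|\xi_{ij}\|^2$. A null vector in $X$ satisfies $\xi_i=\Omega x_i^*$, where the skew matrix $\Omega$ vanishes on a space of dimension $d-1$. Its rank is even and at most one, so $\Omega=0$.

By continuity and compactness, the Hessian is at least $\gamma I$ on a ball of uniform radius $r$ about $x^*$. On that ball $\langle\nabla V,x-x^*\rangle\ge\gamma\|x-x^*\|^2$, which gives the claim. ∎

## 3. Main result

### 3.1 Control framework

Define
$$
F_k(x)_i=\sum_jk_{ij}\|x_{ji}\|^2x_{ji},\qquad Bv=\sum_{\ell\in\mathcal L}b_\ell\otimes v_\ell .
$$
Then (1) gives $\dot x=F_k(x)+Bv+g(x)$, where $g$ is affine and contains the desired distances and the orientation term. The design will use only a bound on $g$.

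**Definition 2.** Given a signal $v$ and a number $D\ge0$, a *trajectory of $k$* is an absolutely continuous curve in $X$ satisfying, almost everywhere,
$$
\|\dot x-F_k(x)-Bv\|\le D(1+\|x\|).
\tag{2}
$$

For large enough $D$ this includes all solutions of (1), also in the presence of bounded distance mismatches and bounded velocity disturbances.

From now on we fix $D$ and a compact set $\mathcal K$ of gain matrices, whose graphs may differ. The identity
$$
2\big\langle\|a\|^2a-\|c\|^2c,\ a-c\big\rangle=(\|a\|^2+\|c\|^2)\|a-c\|^2+(\|a\|^2-\|c\|^2)^2
$$
implies
$$
\langle F_k(x)-F_k(y),x-y\rangle\le-\tfrac12\sum_{i<j}k_{ij}\big(\|x_{ij}\|^2+\|y_{ij}\|^2\big)\|x_{ij}-y_{ij}\|^2 .
\tag{3}
$$
We have $\|a\|^2+\|c\|^2\ge\frac12\|a-c\|^2$, the graphs are connected, and $\mathcal K$ is compact. Hence there is $\mu>0$ such that, for all $k\in\mathcal K$ and $x,y\in X$,
$$
\langle F_k(x)-F_k(y),x-y\rangle\le-\mu\|x-y\|^4,
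\tag{4}
$$
$$
\langle F_k(x)-F_k(y),x-y\rangle\le-\mu\Big(\min_{i\ne j}\|y_{ij}\|^2\Big)\|x-y\|^2 .
\tag{5}
$$

Inequality (4) with $y=0$ shows that solutions of (1) exist for all positive time. Choose $r_0>0$ such that $D(1+\rho)\le\mu\rho^3/2$ for $\rho\ge r_0$. If $v=0$, then $\rho=\|x\|$ satisfies $\dot\rho\le-\mu\rho^3/2$ while $\rho\ge r_0$. So every unforced trajectory obeys
$$
\|x(t)\|\le\max\{r_0,(\mu t)^{-1/2}\},
\tag{6}
$$
whatever its initial state.

### 3.2 Discussion of reflection ambiguity and symmetry

Consider a generic planar target in which agents 1 and 2 are adjacent and every other agent is joined to exactly these two. Reflecting a non-orientation agent $i\ge3$ in the line through $p_1^*$ and $p_2^*$ preserves all constraints. By Lemma 2 the result is again exponentially stable. Without a signal, global convergence therefore needs all agents $i\ge3$ to be orientation agents, in addition to the orientation edge $\{1,2\}$.

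Signals meet a different obstruction. Take $n=4$ in this example, with a rhombus of two equilateral triangles as the target, unit gains, and $\mathcal L\subset\{1,2\}$. Agents 3 and 4 then obey the same equation. If they start at the same point, no signal separates them. Definition 1 excludes this kind of symmetry.

### 3.3 Properties of the formation control system

For $x,y,z\in\mathbb R^n$ put
$$
M_k(x,y)=\sum_{i<j}k_{ij}\,x_{ij}\,y_{ij}\,h_{ij}h_{ij}^T,\qquad \Phi_k(x,y,z)=M_k(x,y)z .
$$
The operator $M_k(x,y)$ is symmetric on $Y$. The map $\Phi_k$ is symmetric and trilinear, takes values in $Y$, and has $i$-th entry $\sum_jk_{ij}x_{ij}y_{ij}z_{ij}$. Directly from the definitions,
$$
F_k(y\otimes a)=-\Phi_k(y,y,y)\otimes\|a\|^2a\qquad(y\in Y,\ a\in\mathbb R^d),
\tag{7}
$$
$$
M_k(b_i,b_j)=-k_{ij}h_{ij}h_{ij}^T\qquad(i\ne j).
\tag{8}
$$

The next three lemmas describe what $\Phi$ generates from the drivers in one network, in two networks, and in a compact family. They are proved in the Appendix.

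**Lemma 3.** *If $\mathcal L$ resolves $k$, then the only subspace of $Y$ that contains all $b_\ell$, $\ell\in\mathcal L$, and is closed under $\Phi_k$ is $Y$ itself.*

**Lemma 4.** *Suppose $\mathcal L$ resolves $k$ and $k'$, and these are not equivalent. Then the only subspace of $Y\times Y$ that contains all $(b_\ell,b_\ell)$, $\ell\in\mathcal L$, and is closed under $(\Phi_k,\Phi_{k'})$ is $Y\times Y$.*

**Lemma 5.** *Suppose $\mathcal L$ resolves every $k\in\mathcal K$. Let $\mathcal W$ be the smallest closed subspace of $C(\mathcal K,Y)$ that contains the constants $b_\ell$, $\ell\in\mathcal L$, and that contains $k\mapsto\Phi_k(w_1(k),w_2(k),w_3(k))$ whenever it contains $w_1,w_2,w_3$. Then $\mathcal W$ is the space of all continuous compatible functions.*

### 3.4 Signal design

The signal is built from pieces that translate the state space by an amount depending on the network.

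**Definition 3.** A function $w\in C(\mathcal K,X)$ is a *realizable shift* if, for all $R,\varepsilon,\tau>0$, there is a signal of some duration $t_1\le\tau$ such that
$$
\|x(t_1)-x(0)-w(k)\|\le\varepsilon
$$
for every $k\in\mathcal K$ and every trajectory of $k$ with $\|x(0)\|\le R$.

Uniform limits of realizable shifts are realizable. So are sums: concatenate the two signals, choosing the second for a larger radius.

**Lemma 6.** *If $\mathcal L$ resolves every $k\in\mathcal K$, then every continuous compatible $w:\mathcal K\to X$ is a realizable shift.*

**Proof.** *Step 1: the constants $b_\ell\otimes a$, with $\ell\in\mathcal L$ and $a\in\mathbb R^d$, are realizable.* Apply $v_\ell=a/t_1$ for a time $t_1$, with the other drivers silent. While $\|x\|\le R+\|a\|+1$, inequality (2) bounds $\|\dot x-Bv\|$ by a constant $C$ independent of $k$ and $t_1$. If $Ct_1<1$, the trajectory stays in this ball and the final error is at most $Ct_1$. Take $t_1$ small.

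*Step 2: if $\lambda w$ is realizable for every real $\lambda$, then so is $f(k)=F_k(w(k))$.* Let $R$, $\tau$ and $\varepsilon\le1$ be given. We use three phases:

1. shift by $\lambda w$, with error at most $\varepsilon/3$;
2. apply $v=0$ for a time $\lambda^{-3}$;
3. shift by $-\lambda w$, with error at most $\varepsilon/3$.

Let the second phase start at $t_0$, and put $\xi(s)=x(t_0+\lambda^{-3}s)-\lambda w(k)$ for $0\le s\le1$. Since $F_k$ is homogeneous of degree three, (2) gives
$$
\big\|\xi'-F_k\big(w(k)+\xi/\lambda\big)\big\|\le\lambda^{-3}D\big(1+\lambda\|w(k)\|+\|\xi\|\big).
$$
Set $R'=R+2+\max_{\mathcal K}\|f\|$. While $\|\xi\|\le R'$, it follows that $\|\xi'-f(k)\|\le C/\lambda$, with $C$ independent of $k$ and of $\lambda\ge1$.

Fix $\lambda\ge1$ with $C/\lambda\le\varepsilon/3$ and $\lambda^{-3}\le\tau/3$. Since $\|\xi(0)\|\le R+1$, the curve $\xi$ stays in the ball of radius $R'$, and
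$$
\|\xi(1)-\xi(0)-f(k)\|\le\varepsilon/3 .
$$
Choose the first and third phases of duration at most $\tau/3$, for the radii $R$ and $R'+\lambda\max_{\mathcal K}\|w\|$ respectively. The total displacement is then within $\varepsilon$ of $f(k)$.

*Step 3.* Let $\mathcal W'$ consist of the $w\in C(\mathcal K,Y)$ such that $w\otimes a$ is realizable for every $a\in\mathbb R^d$. This is a closed subspace, and by Step 1 it contains each $b_\ell$, $\ell\in\mathcal L$.

The map $a\mapsto-\|a\|^2a$ is onto $\mathbb R^d$. So Step 2 and (7) show that $w\in\mathcal W'$ implies $\Phi(w,w,w)\in\mathcal W'$. By polarization, $\mathcal W'$ is closed under the trilinear map. By Lemma 5 it contains all continuous compatible $Y$-valued functions. Summing over the $d$ coordinates completes the proof. ∎

Shifts alone do not bring different initial states together. That is achieved by stretching all edges, which makes the flow contract.

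**Lemma 7.** *Suppose $\mathcal L$ resolves every $k\in\mathcal K$, and there is a continuous compatible $c:\mathcal K\to X$ such that each $c(k)$ consists of $n$ distinct points. Then there is $\theta<1$ with the following property. For all $R,\tau>0$, some signal of duration $t_1\le\tau$ gives $\|x(t_1)\|\le\theta R$ for every $k\in\mathcal K$ and every trajectory of $k$ with $\|x(0)\|\le R$.*

**Proof.** Scale $c$ so that all mutual distances in all $c(k)$ are at least 2. Let $\eta_k$ solve $\eta'=F_k(\eta)$ with $\eta_k(0)=c(k)$. By compactness there are $s_0,C>0$ such that, for all $k\in\mathcal K$ and $s\in[0,s_0]$, the configuration $\eta_k(s)$ has norm at most $C$ and mutual distances at least 1. Since $F_{\pi k}(\pi x)=\pi F_k(x)$, the continuous function $k\mapsto\eta_k(s_0)$ is compatible.

By Lemma 6 we may shift by $\lambda c$, apply $v=0$ for a time $s_0/\lambda^2$, and then shift by $-\lambda\eta_k(s_0)$. Let both shifts have error at most $\delta$.

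In the middle phase, measure time from its start and compare $x$ with $y(t)=\lambda\eta_k(\lambda^2t)$, which solves $\dot y=F_k(y)$. By (2) and (5), $\rho=\|x-y\|$ satisfies
$$
\dot\rho\le-(\mu\lambda^2-D)\rho+D(1+C\lambda),\qquad\rho(0)\le R+\delta .
$$
For $\mu\lambda^2\ge2D$ this bounds the state at the end of the middle phase, and so fixes the radius for the last shift. After that shift,
$$
\|x\|\le e^{-\mu s_0/2}(R+\delta)+\frac{2D(1+C\lambda)}{\mu\lambda^2}+\delta .
$$
Put $\theta=\frac12(1+e^{-\mu s_0/2})$, which does not depend on $R$. For small $\delta$ and large $\lambda$ the right side is at most $\theta R$, and each phase can be given duration at most $\tau/3$. ∎

### 3.5 Convergence analysis

**Theorem 1.** *Let $\mathcal K$ be a compact set of gain matrices. Let $x^*:\mathcal K\to X$ be continuous, with each $x^*(k)$ consisting of $n$ distinct points. Fix $D\ge0$ and $T>0$. The following are equivalent.*

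*(a) For every $\varepsilon>0$ there is one signal on $[0,T]$ such that $\|x(T)-x^*(k)\|\le\varepsilon$ for every $k\in\mathcal K$ and every trajectory of $k$, with arbitrary initial state.*

*(b) The set $\mathcal L$ resolves every $k\in\mathcal K$, and $x^*$ is compatible.*

**Proof.** Assume (b). Put $R_0=\max\{r_0,(\mu T/2)^{-1/2}\}$. Take $\theta$ from Lemma 7 with $c=x^*$, and choose $N$ with $\theta^NR_0\le\varepsilon/2$.

Concatenate the signals of Lemma 7 for the radii $R_0,\theta R_0,\dots,\theta^{N-1}R_0$. Append the shift $x^*$ with error at most $\varepsilon/2$, which is available by Lemma 6. Give each of these $N+1$ pieces duration at most $T/(2N+2)$, and place them at the end of $[0,T]$, with $v=0$ before them. The initial silence lasts at least $T/2$, so by (6) it ends with $\|x\|\le R_0$. This proves (a).

Assume (a). Consider an almost equitable partition for $k\in\mathcal K$ with the drivers as singletons. Let $X_0\subset X$ be the space of configurations constant on its cells. This space contains the range of $B$, and Definition 1 gives $F_k(X_0)\subset X_0$. Hence the solution of $\dot x=F_k(x)+Bv$ with $x(0)=0$ stays in $X_0$. It is a trajectory of $k$, so letting $\varepsilon\to0$ yields $x^*(k)\in X_0$. As the points of $x^*(k)$ are distinct, all cells are singletons.

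Finally, suppose $k,\pi k\in\mathcal K$. If $x$ is a trajectory of $k$, then $\pi x$ is a trajectory of $\pi k$ for the same signal. Thus $\|x^*(\pi k)-\pi x^*(k)\|\le2\varepsilon$ for every $\varepsilon>0$. ∎

**Remark 1.** The partition condition also limits (1) itself, for any fixed desired distances. With $X_0$ as above, let $y$ be the orthogonal projection of $x$ onto $X_0$, and let $z=x-y$. Since $F_k(y)+Bv\in X_0$, inequality (3) gives
$$
\langle z,\dot z\rangle\le\sum_{\mathcal E}\Big(C(1+\|x_{ij}\|)\|z_{ij}\|-\tfrac12k_{ij}(\|x_{ij}\|^2+\|y_{ij}\|^2)\|z_{ij}\|^2\Big).
$$
By Young's inequality the right side is at most $C'-c'\|z\|^4$, with $C',c'>0$ independent of $v$. So for $t\ge1$, agents in a common cell stay within a fixed distance of each other, whatever the signal. Consequently, (1) can be steered close to every configuration if and only if $\mathcal L$ resolves $k$.

We now solve the problem of Section 2.3, allowing for uncertain gains.

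**Theorem 2.** *Let $(\mathcal G,p^*)$ and $\mathcal E_o$ satisfy Assumption 1. Let $\mathcal K$ be a compact set of pairwise inequivalent gain matrices with graph $\mathcal G$, each resolved by $\mathcal L$. Then there is $\gamma>0$ with the following property. For all $T,\varepsilon>0$ there is one signal on $[0,T]$ such that, for every $k\in\mathcal K$ and every $p(0)\in\mathbb R^{dn}$, the solution of (1) satisfies*
$$
\|x(t)-x^*\|\le\varepsilon e^{-\gamma(t-T)},\qquad t\ge T .
\tag{9}
$$
*In particular, for any one gain matrix in which adjacent edges have different gains, any single orientation agent can serve as the driver.*

**Proof.** If $\pi k=k$, the cycles of $\pi$ form an almost equitable partition with the drivers as singletons, so $\pi$ is the identity. Different members of $\mathcal K$ are inequivalent, so the constant function $x^*$ is compatible.

Choose $D$ such that (2) holds along (1) for all $k\in\mathcal K$. Take $r$ and $\gamma$ from Lemma 2. Apply Theorem 1 with accuracy $\min\{\varepsilon,r\}$, and then Lemma 2 from time $T$. The last statement follows from Lemma 1(a). ∎

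For example, it suffices to know each gain up to a compact interval in $(0,\infty)$, if different edges have disjoint intervals. A relabeling between two such matrices fixes every edge and a driver, and hence, by connectivity, every agent.

The signal of Theorem 2 depends on the target. Theorem 1, however, allows the destination to depend on the gains. If the gains encode the desired distances, the same signal can therefore serve different targets. Take
$$
k_{ij}=d_{ij}^{-2}\ \text{ on }\mathcal E,\qquad\mathcal L=\{1\},
\tag{10}
$$
so that each agent weights its edges by the relative errors $\|p_{ji}\|^2/d_{ij}^2-1$.

**Definition 4.** A framework $(\mathcal G,p^*)$ is *nondegenerate* if:

- it is infinitesimally rigid and its points are distinct;
- adjacent edges have different lengths;
- agent 1 has at least $d$ edges, and the vectors $a_1,\dots,a_d$ from $p_1^*$ along its $d$ shortest edges, listed by increasing length, are linearly independent.

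For such a framework, take the $d-1$ shortest edges at agent 1 as $\mathcal E_o$. Let $Q$ be the orthogonal matrix obtained from $a_1,\dots,a_d$ by the Gram–Schmidt process. Agent 1 can compute $Q$ from its own desired edge vectors. A family of frameworks on $\mathcal V$ is *compact* if, for each graph, its set of configurations is compact.

**Theorem 3.** *Let $\mathcal T$ be a compact family of nondegenerate globally rigid frameworks on $\mathcal V$, and let $T,\varepsilon>0$. There are $\gamma>0$ and one signal $\bar v:[0,T]\to\mathbb R^d$ such that, for every member of $\mathcal T$ and every initial condition, system (1) with (10) and $v_1=Q\bar v$ satisfies (9).*

**Proof.** Apply $Q^T$ to all positions and references. This turns (1) into a system of the same form, with signal $\bar v$ and centered target $\tilde x=(I\otimes Q^T)x^*$. The matrix $A=Q^T[a_1\ \cdots\ a_d]$ is upper triangular with positive diagonal.

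Edge lengths at agent 1 are distinct. So $\mathcal T$ splits into finitely many compact pieces on which the graph and the order of these edges are constant. On each piece, $k$ and $\tilde x$ depend continuously on $p^*$. The set of all pairs $(k,\tilde x)$ is therefore compact, and so is its projection $\mathcal K$.

Suppose two members give $(k,\tilde x)$ and $(k',\tilde x')$ with $k'=\pi k$, where $\pi$ may be the identity. By (10), after relabeling they have the same graph and the same edge lengths. Global rigidity gives
$$
\tilde x'=(I\otimes O)\,\pi\tilde x
$$
for an orthogonal matrix $O$. Since $\pi$ fixes agent 1 and preserves lengths, $A'=OA$. Thus $O=A'A^{-1}$ is orthogonal and upper triangular with positive diagonal, so $O=I$.

It follows that $\tilde x$ is a well-defined compatible function of $k\in\mathcal K$. It is continuous because its graph is compact. By Lemma 1(a), $\{1\}$ resolves every $k\in\mathcal K$. The constant $D$, and the constants $r,\gamma$ of Lemma 2, can be chosen uniformly over the finitely many pieces. Apply Theorem 1 with accuracy $\min\{\varepsilon,r\}$, and then Lemma 2. ∎

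**Corollary 1.** *Fix $n$, $d$, numbers $T,\varepsilon,\delta>0$, and a probability density for $p^*\in\mathbb R^{dn}$. There are one signal $\bar v$ and a set $P$ of probability at least $1-\delta$ such that the conclusion of Theorem 3 holds for all $p^*\in P$ and all generically globally rigid graphs on $\mathcal V$.*

**Proof.** The generic configurations form a Borel set of probability one. By inner regularity it contains a compact set $P$ of probability at least $1-\delta$. A generic framework on one of these graphs is globally and infinitesimally rigid, and so has minimum degree at least $d$. Genericity gives the other conditions of Definition 4. Theorem 3 now applies. ∎

**Remark 2.** Theorem 3 needs some uniqueness assumption. Two different targets with the same graph, the same lengths and the same edge vectors at agent 1 produce the same closed loop.

**Remark 3.** The results assert convergence from every initial state, and exponential stability once the signal has ended. During $[0,T]$ the formation is strongly deformed, even if it starts at the target. The proofs use the unsaturated cubic growth of (1). They give no useful bound on the amplitude or the number of pieces of the signal, and they do not prevent collisions.

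## 4. Illustrative examples

**A rectangle.** The planar example of Sun et al. (2017) has edges $12,13,14,23,34$, unit gains, and orientation edge $12$. The set $\{1,2\}$ resolves it, because agent 3 is adjacent to agent 2 and agent 4 is not.

The shifts can be written explicitly. For a unit vector $a$,
$$
F_k(b_2\otimes a)=(b_1+b_3-2b_2)\otimes a .
$$
Let agent 2 jump by $\lambda a$, wait for a time $\lambda^{-3}$, and jump by $-\lambda a$. In the limit of large $\lambda$, agents 1 and 3 have moved by $a$ and agent 2 by $-2a$. The two drivers undo their own displacements, so only agent 3 has moved. Since $b_4=-b_1-b_2-b_3$, all directions in $X$ are obtained.

Agent 1 alone does not resolve these gains, since $\{1\},\{2,3,4\}$ is almost equitable. It does as soon as the gain of the orientation edge differs from one.

**Polyhedra.** The vertices and edges of a strictly convex polyhedron with triangular faces form an infinitesimally rigid framework (Dehn, 1916), whose graph is planar and 3-connected. Take unit gains, two edges of one face as $\mathcal E_o$, and the three agents of that face as drivers. Lemma 1(b) and Theorem 2 give convergence from every initial condition, with the same three orientation agents as in the local theory. This covers the tetrahedron of Sun et al. and also symmetric targets such as the regular icosahedron.

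**Many flips.** For the generic target of Section 3.2 with $\mathcal E_o=\{\{1,2\}\}$, there are $2^{n-2}$ exponentially stable configurations that satisfy all constraints. With distinct gains, agent 1 can select any one of them by its choice of signal.

## 5. Conclusion

When adjacent edges have different gains, one orientation agent can make the standard gradient controller converge to an infinitesimally rigid target from every initial condition. For compact families of networks, almost equitable partitions and relabelings are the only obstructions to steering by a common signal in the sense of Theorem 1.

Two questions remain open. The first is how large the signal must be. The second concerns unresolved networks, such as large complete graphs with unit gains. By Remark 1 they cannot reach every configuration, but they might still reach their own generic targets.

## Appendix: proofs of several lemmas

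**Proof of Lemma 1.** Consider an almost equitable partition with the drivers as singletons.

(a) Let $\{i\}$ be a cell and $j$ a neighbor of $i$. Any $j'$ in the cell of $j$ has $k_{ij'}=k_{ij}>0$, so $j'=j$. By connectivity all cells are singletons.

(b) Let $W\subset\mathbb R^n$ be the space of vectors constant on cells. It is invariant under the graph Laplacian $L$. Let $\Lambda y$ agree with $y$ on $\mathcal L$ and with $Ly$ elsewhere. The map $\Lambda$ is injective by the maximum principle, and $\Lambda W\subset W$. Hence $\Lambda^{-1}W=W$. In particular, every $y$ with $Ly=0$ off $\mathcal L$ is constant on cells.

Place the three drivers at the corners of a triangle, and every other vertex at the barycenter of its neighbors. By Tutte (1963) this is a planar embedding, so the vertices are at distinct points. Both coordinates are constant on cells, so all cells are singletons. ∎

**Proof of Lemma 3.** Let $W_0$ be such a subspace, and put $W=W_0+\mathbb R\mathbf 1$. Since $\Phi_k$ depends only on differences, $W$ is closed under $\Phi_k$. Put $i$ and $j$ in the same cell if $y_i=y_j$ for all $y\in W$. Each driver is a singleton, since $e_\ell\in W$.

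We claim that $W$ contains the indicator of every cell. Let $U\supset\mathcal L$ be the union of the cells whose indicators lie in $W$, and suppose $U\ne\mathcal V$. In this proof, products of vectors are entrywise.

Let $W'$ consist of the elements of $W$ that vanish on $U$. Subtracting multiples of indicators shows that $y\mathbf 1_{\mathcal V\setminus U}\in W'$ for all $y\in W$. In particular $\mathbf 1_{\mathcal V\setminus U}\in W'$. Define
$$
\kappa_j=\sum_{i\in U}k_{ij}\quad(j\notin U),\qquad\kappa_j=0\quad(j\in U).
$$
For $y,z\in W'$ and $j\notin U$, the $j$-th entry of $\Phi_k(\mathbf 1_U,y,z)$ is $-\kappa_jy_jz_j$. Hence $\kappa yz\in W'$.

Taking $z=\mathbf 1_{\mathcal V\setminus U}$ shows that the space $\kappa W'$ lies in $W'$. This space contains $\kappa$. It is closed under products, because $(\kappa y)(\kappa z)=\kappa(\kappa yz)$.

By connectivity there is $j\notin U$ with $\kappa_j>0$. Let $C$ be its cell. For every $i\notin C$ there is $a^{(i)}\in\kappa W'$ with different entries at $i$ and $j$. Indeed, if $\kappa_i\ne\kappa_j$, take $\kappa$. Otherwise $i\notin U$, and we take $\kappa y$ with $y\in W'$ and $y_i\ne y_j$. The vector
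$$
\kappa\prod_{i\notin C}\big(a^{(i)}-a^{(i)}_i\mathbf 1\big)
$$
lies in $\kappa W'\subset W$, vanishes off $C$, and is nonzero at $j$. Like every element of $W$, it is constant on $C$. So $\mathbf 1_C\in W$, which contradicts $j\notin U$ and proves the claim.

For each cell $C'$, the vector $\Phi_k(\mathbf 1_{C'},\mathbf 1_{C'},\mathbf 1_{C'})$ now lies in $W$. Its entry at $i\notin C'$ is $-\sum_{j\in C'}k_{ij}$. The partition is therefore almost equitable. Since $\mathcal L$ resolves $k$, all cells are singletons. Thus $W=\mathbb R^n$ and $W_0=Y$. ∎

**Proof of Lemma 4.** We first show that the operators $M_k(x,y)$ generate the algebra $\operatorname{End}(Y)$ of all operators on $Y$. By (8), the generated algebra contains $h_eh_e^T$ for every edge $e$. Adjacent edges satisfy $h_e^Th_f=\pm1$. Products along paths therefore give $h_eh_f^T$ for any two edges. These span $\operatorname{End}(Y)$, since the $h_e$ span $Y$.

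Let $Z\ne Y\times Y$ be a subspace with the stated properties. We show that $k$ and $k'$ are equivalent.

By Lemma 3, both projections of $Z$ are onto. Hence $\{z:(z,0)\in Z\}$ is invariant under all $M_k(x,y)$, and so equals $\{0\}$ or $Y$. The second case would force $Z=Y\times Y$. The same argument applies to the other factor. Thus $Z$ is the graph of an invertible map $S$, with
$$
Sb_\ell=b_\ell\quad(\ell\in\mathcal L),\qquad SM_k(x,y)=M_{k'}(Sx,Sy)\,S .
\tag{11}
$$
The operators $M$ are symmetric. So (11) and its transpose show that $S^TS$ commutes with every $M_k(x,y)$, and is therefore scalar. As $S$ fixes $b_\ell\ne0$, it is orthogonal.

Suppose $Sb_i=b_{i'}$ for some $i$ and $i'$. As $y$ ranges over $Y$, the operator
$$
M_k(b_i,y)=\sum_jk_{ij}\,y_{ij}\,h_{ij}h_{ij}^T
$$
ranges over all linear combinations of the $h_{ij}h_{ij}^T$ with $k_{ij}>0$. For fixed $i$ the vectors $h_{ij}$, $j\ne i$, are linearly independent. So the rank-one elements of this space are the nonzero multiples of single terms.

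By (11), conjugation by $S$ maps this space onto the corresponding space for $k'$ and $i'$. For each neighbor $j$ of $i$ we thus have $Sh_{ij}=c\,h_{i'j'}$ for some $c$ and $j'$. Taking the inner product with $Sb_i=b_{i'}$ gives $c=1$. Hence
$$
Sb_j=Sb_i-Sh_{ij}=b_{j'} .
$$

Starting from a driver and using connectivity, we obtain $Sb_i=b_{\pi(i)}$ for all $i$. The map $\pi$ is injective and fixes the drivers, so it is a relabeling. Finally, (8) and (11) give $k'_{\pi(i)\pi(j)}=k_{ij}$. ∎

**Proof of Lemma 5.** The continuous compatible functions form a closed subspace with the stated properties. So every element of $\mathcal W$ is compatible.

For the converse, let $\mathcal A$ be the set of $a\in C(\mathcal K,\operatorname{End}(Y))$ with $a\mathcal W\subset\mathcal W$. It is a closed algebra. It contains $I$ and all functions $k\mapsto M_k(w_1(k),w_2(k))$ with $w_1,w_2\in\mathcal W$.

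Fix a continuous $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For symmetric $a\in\mathcal A$, define $\varphi(a)$ by applying $\varphi$ to the eigenvalues of each $a(k)$. Uniform approximation of $\varphi$ by polynomials on a bounded interval shows that $\varphi(a)\in\mathcal A$.

*Step 1: separating two networks.* Let $k,k'\in\mathcal K$ be inequivalent. Apply Lemma 4 to $\{(w(k),w(k')):w\in\mathcal W\}$. It gives $w_i\in\mathcal W$ with $w_i(k)=0$ and $w_i(k')=b_i$, for each $i\in\mathcal V$.

The symmetric element $-\sum_{i<j}M(w_i,w_j)$ of $\mathcal A$ vanishes at $k$. By (8), its value at $k'$ is the weighted Laplacian of $k'$, which is positive definite on $Y$. Multiply it by a large constant and apply $\varphi$. The result is a positive semidefinite element of $\mathcal A$ that equals $0$ near $k$ and $I$ near $k'$.

*Step 2: separating two compact sets.* Let $K_0,K_1\subset\mathcal K$ be compact, with no member of $K_0$ equivalent to a member of $K_1$.

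Fix $k\in K_0$. By compactness of $K_1$, a finite sum of elements from Step 1 vanishes near $k$ and is at least $I$ on $K_1$. Applying $\varphi$ gives $a_k\in\mathcal A$ with $0\preceq a_k\preceq I$, equal to $0$ near $k$ and to $I$ on $K_1$.

Choose finitely many $a_k$ such that at each point of $K_0$ at least one of them vanishes. Then
$$
I-\varphi\Big(\sum_k(I-a_k)\Big)\in\mathcal A
$$
lies between $0$ and $I$, vanishes on $K_0$, and equals $I$ on $K_1$.

*Step 3: scalar multipliers.* Let $f:\mathcal K\to[0,1]$ be continuous, with equal values at equivalent matrices. For $j=1,\dots,m$, let $a^{(j)}$ be the element from Step 2 for
$$
K_0=\{f\le(j-1)/m\},\qquad K_1=\{f\ge j/m\}.
$$
At a point where $(j-1)/m\le f\le j/m$, the average of $a^{(1)},\dots,a^{(m)}$ lies between $\frac{j-1}{m}I$ and $\frac jmI$. So this average is uniformly within $1/m$ of $fI$. Hence $fI\in\mathcal A$.

*Step 4: patching.* Let $w$ be continuous and compatible, and let $\varepsilon>0$. By Lemma 3, for each $k\in\mathcal K$ there is $w_k\in\mathcal W$ with $w_k(k)=w(k)$. Put
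$$
f_k(\cdot)=\max\{0,\ \varepsilon-\|w_k(\cdot)-w(\cdot)\|\}.
$$
This function is continuous and positive at $k$. It has equal values at equivalent matrices, because $w_k$ and $w$ are both compatible.

Choose finitely many $f_k$ whose sum $f$ is positive on $\mathcal K$. By Step 3, $\sum_k(f_k/f)\,w_k$ belongs to $\mathcal W$, and it is uniformly within $\varepsilon$ of $w$. Since $\mathcal W$ is closed, $w\in\mathcal W$. ∎

## References

Agrachev, A., Baryshnikov, Y., Sarychev, A., 2016. Ensemble controllability by Lie algebraic methods. ESAIM: Control, Optimisation and Calculus of Variations 22 (4), 921–938.

Aguilar, C. O., Gharesifard, B., 2017. Almost equitable partitions and new necessary conditions for network controllability. Automatica 80, 25–31.

Asimow, L., Roth, B., 1979. The rigidity of graphs, II. Journal of Mathematical Analysis and Applications 68 (1), 171–190.

Chen, X., 2019. Controllability of continuum ensemble of formation systems over directed graphs. Automatica 108. arXiv:1805.11196.

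Chen, X., Belabbas, M.-A., Başar, T., 2017a. Global stabilization of triangulated formations. SIAM Journal on Control and Optimization 55 (1), 172–199.

Chen, X., Belabbas, M.-A., Başar, T., 2017b. Controlling and stabilizing a rigid formation using a few agents. arXiv:1704.06356.

Cuneo, N., Eckmann, J.-P., 2014. Controlling general polynomial networks. Communications in Mathematical Physics 328, 1255–1274.

Dehn, M., 1916. Über die Starrheit konvexer Polyeder. Mathematische Annalen 77, 466–473.

Flandoli, F., Gess, B., Scheutzow, M., 2017. Synchronization by noise. Probability Theory and Related Fields 168, 511–556.

Glatt-Holtz, N. E., Herzog, D. P., Mattingly, J. C., 2018. Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations. Annals of PDE 4, 16.

Jurdjevic, V., Kupka, I., 1985. Polynomial control systems. Mathematische Annalen 272, 361–368.

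Kaplansky, I., 1951. The structure of certain operator algebras. Transactions of the American Mathematical Society 70, 219–255.

Krick, L., Broucke, M. E., Francis, B. A., 2009. Stabilisation of infinitesimally rigid formations of multi-robot networks. International Journal of Control 82 (3), 423–439.

Mirzaeedodangeh, O., Mehdifar, F., Dimarogonas, D. V., 2024. 3D directed formation control with global shape convergence using bispherical coordinates. arXiv:2403.13609.

Rahmani, A., Ji, M., Mesbahi, M., Egerstedt, M., 2009. Controllability of multi-agent systems from a graph-theoretic perspective. SIAM Journal on Control and Optimization 48 (1), 162–186.

Sun, Z., Park, M.-C., Anderson, B. D. O., Ahn, H.-S., 2017. Distributed stabilization control of rigid formations with prescribed orientation. Automatica 78, 250–257. arXiv:1606.03199.

Tian, Y.-P., Wang, Q., 2013. Global stabilization of rigid formations in the plane. Automatica 49 (5), 1436–1441.

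Tutte, W. T., 1963. How to draw a graph. Proceedings of the London Mathematical Society 13, 743–767.

Zhao, J., Wu, Y., García de Marina, H., 2026. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595.
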